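# Input Derivatives and the Adversarial Rademacher Complexity of Smooth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study 1) how fast the robust loss of a norm-bounded one-hidden-layer network converges uniformly when width and input dimension are unrestricted, and 2) how this rate depends on the smoothness of the activation. Without an adversary, every Lipschitz activation has rate $n^{-1/2}$. Against a Euclidean adversary of radius $\varepsilon$, we obtain $n^{-1/2}+\varepsilon^{4/3}n^{-1/3}$ for activations with a Lipschitz derivative, and $n^{-3/8}$ for activations with a Lipschitz second derivative. Both rates are tight up to logarithms, the first for the ELU. The upper bounds come from dimension-free complexity bounds for input gradients and Hessians.

No finite order of smoothness restores the rate $n^{-1/2}$. Entire activations such as the GELU do restore it, up to logarithms. For the logistic sigmoid, the exponent of $n$ changes with the norm bound on the weights.

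## 1 Introduction

Adversarially trained networks often fit the perturbed training set and then fail on perturbed test points. Smooth activations are common in this setting, both for certification (Sinha et al., 2018) and for accuracy (Xie et al., 2020). This paper asks what smoothness buys statistically.

Let $\mathcal F_\sigma$ be the class of networks, of any width,
$$f(x)=\sum_j a_j\,\sigma(\langle w_j,x\rangle+b_j),\qquad \sum_j|a_j|\le1,\quad\|w_j\|\le1,\quad|b_j|\le1 .$$
Inputs lie in the unit ball of $\mathbb R^d$. Other norm bounds amount to rescaling $\sigma$. For $0<\varepsilon\le1$ put $f^\varepsilon(x)=\max_{\|\delta\|\le\varepsilon}f(x+\delta)$. The worst-case *adversarial Rademacher complexity* is
$$\mathfrak A_n(\sigma,\varepsilon)=\sup_d\ \sup_{x_1,\dots,x_n}\ \frac1n\,\mathbb E_\xi\sup_{f\in\mathcal F_\sigma}\sum_{i=1}^n\xi_if^\varepsilon(x_i),$$
where the $\xi_i$ are independent signs.

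The robust margin of $f$ at a labeled point $(x,y)$ is $-(-yf)^\varepsilon(x)$. Splitting the sample by label shows that the class of robust margins has Rademacher complexity at most $2\mathfrak A_n$. Hence the robust test error is at most the fraction of training points with robust margin below $\gamma$, plus $4\mathfrak A_n/\gamma$, plus the usual confidence term.

Without an adversary the complexity is $O(n^{-1/2})$ at every width and dimension. With an adversary, Awasthi et al. (2020) proved $O(\sqrt{dm/n})$ for bias-free networks of width $m$. They raised the problem of removing the dependence on $d$ and $m$. We resolve this problem for smooth activations, with biases allowed. The dependence can be removed, but in general only at the price of a slower rate in $n$.

Our starting point is an idea of Foster, Sekhari and Sridharan (2018). The derivatives of a smooth norm-bounded model form a class of dimension-free complexity, so anything determined by those derivatives inherits dimension-free bounds. They differentiate in the parameters and study the learner's optimization problem. We differentiate in the input and study the adversary's.

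The contributions are the following.

- We give two tools for input derivatives: a chain rule for gradient norms, and a covering bound for top eigenvalues of Hessian-type matrices.
- We prove size-independent rates $n^{-1/3}$, $n^{-3/8}$ and $n^{-1/2}$ at three levels of regularity. They hold for the exact robust loss, with no concavity assumption on the inner maximization.
- We prove matching lower bounds for the first two rates, and a lower bound of $n^{-2/5}$ at every higher finite order of smoothness.

**Related Work.** Khim and Loh (2018) and Yin et al. (2019) introduced adversarial Rademacher complexity. Their upper bounds for networks concern surrogate losses. The $\sqrt d$ lower bound of Yin et al. is for $\ell_\infty$ attacks, where it already holds for linear predictors.

For the exact loss, Xiao et al. (2026) pay a polynomial in the width, and Mustafa et al. (2022) pay a polynomial in the dimension. Xiao et al. (2024) obtain logarithmic dependence on both, but they measure weights in the entrywise $\ell_1$ norm, which can exceed the Euclidean norm by $\sqrt d$. None of these bounds is finite for $\mathfrak A_n$. We credit borrowed techniques where they are used.

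**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{avg}_j$ is the average over $j$. Constants $C,c$ may change between occurrences and depend at most on $\sigma$. The symbols $\tilde O,\tilde\Omega$ also hide powers of $\log n$. We assume $n$ exceeds a constant, since otherwise the claims are trivial. The *entropy* of a class at scale $\gamma$ is the logarithm of its covering number in the supremum norm. A class $\mathcal H$ has *Rademacher constant* $A$ if $\mathbb E\sup_{h\in\mathcal H}\sum_{i\le N}\xi_ih(z_i)\le A\sqrt N$ for all $N$ and all $z_1,\dots,z_N$.

## 2 Complexity of Input Derivatives: Why and How

### 2.1 Reducing the Adversary's Dimension: The Why

A norm-bounded network can be sensitive in only a few directions. The attack set is rotation invariant, so we may take these directions to be the first coordinates of the perturbation.

**Lemma 1 (Aligned form).** *For every $f\in\mathcal F_\sigma$ there are vectors $\|v_j\|\le1$ such that*
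$$F(x,\delta)=\sum_ja_j\,\sigma(\langle w_j,x\rangle+\langle v_j,\delta\rangle+b_j)\tag{1}$$
*satisfies $F(x,0)=f(x)$ and $\max_{\|\delta\|\le\varepsilon}F(x,\delta)=f^\varepsilon(x)$. Moreover, for every $k\ge0$,*
$$\sum_j|a_j|\langle v_j,\delta\rangle^2\le\frac{\|\delta\|^2}{k+1}\qquad\text{whenever }\delta_1=\dots=\delta_k=0.\tag{2}$$

Enumerating $k$ coordinates of the perturbation multiplies the entropy by about $k$.

**Proposition 1.** *Let $U$ be a subset of the unit ball of $\mathbb R^k$. Let $\mathcal H$ be a class of functions $h(x,u)$, $u\in U$, with Rademacher constant $A$. Suppose that $|h|\le C$ and $|h(x,u)-h(x,u')|\le C\|u-u'\|^{1/2}$. If $k$ and $1/\gamma$ are at most polynomial in $n$, then the entropy of $\mathcal H$ on $\{x_1,\dots,x_n\}\times U$ at scale $\gamma$ is $\tilde O(A^2(k+1)/\gamma^2)$.*

Mustafa et al. (2022) enumerate all $d$ coordinates. Discarding weak directions is familiar from non-robust bounds (e.g., Magen and Shamir, 2023), and here it would require $k\approx\gamma^{-2}$.

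We keep the weak directions and maximize a Taylor model over them. A linear model needs only $k\approx\gamma^{-1}$, and its maximum is a gradient norm. A quadratic model, suitably constrained, needs only $k\approx\gamma^{-2/3}$, and its maximum is given by a top eigenvalue. It remains to show that gradient norms and top eigenvalues are not much more complex than the network itself.

### 2.2 Gradient Norms and Top Eigenvalues: The How

Let $\Pi_k$ set the first $k$ coordinates to zero.

**Theorem 1 (Chain rule for input gradients).** *Suppose $\sigma'$ is Lipschitz on $[-3,3]$. Let $F$ range over all functions of the form (1), on the domain $\|x\|\le1$, $\|u\|\le\varepsilon$.*

1. *The class $(x,u)\mapsto F(x,u)-F(x,0)$ has Rademacher constant $C\varepsilon$.*
2. *The class $(x,u)\mapsto\|\Pi_k\nabla_\delta F(x,u)\|$ has Rademacher constant $C$.*

Part 1 applies the product argument behind Theorem 1 of Foster et al. (2018). Their second-order chain rule controls the norm of a signed sum of Hessians. We need a signed sum of top eigenvalues, which calls for a different argument.

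**Definition 1.** A *query* maps unit vectors $\omega_1,\dots,\omega_m\in\mathbb R^D$ to a symmetric matrix of size at most $D$ of the form
$$H(\omega)=H_0+\frac1m\sum_{j=1}^m\sum_l\operatorname{sym}\big(A_{jl}\,\omega_j\omega_j^\top B_{jl}^\top\big).$$
Here $\operatorname{sym}(Y)=(Y+Y^\top)/2$. The matrices $H_0,A_{jl},B_{jl}$ are fixed, with $\|H_0\|\le1$ and $\sum_l\|A_{jl}\|\|B_{jl}\|\le1$ for each $j$.

**Theorem 2 (Covering top eigenvalues).** *Let $m,D\ge2$, and fix queries $H_1,\dots,H_M$. The set of vectors $(\lambda_{\max}(H_i(\omega)))_{i\le M}$ has entropy at most $Cm\log D\,\log(Mm)$ at scale $C\log D/\sqrt m$.*

Writing down the vectors $\omega_j$ would take about $D$ bits each, so the saving in $D$ is exponential. The proof is linear algebra, but its ideas come from quantum information: the swap construction of Lloyd et al. (2014), the removal of a short witness by Aaronson (2006), and online learning of states (Aaronson et al., 2018).

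## 3 Application: Smooth Networks

**Theorem 3.** *The following bounds hold for all $0<\varepsilon\le1$.*

- ***Lipschitz first derivative.*** *If $\sigma'$ is Lipschitz on $[-3,3]$, then*
$$\mathfrak A_n(\sigma,\varepsilon)\le\tilde O\big(n^{-1/2}+\varepsilon^{4/3}n^{-1/3}\big).$$
- ***Lipschitz second derivative.*** *If $\sigma''$ is Lipschitz on $[-3,3]$, then*
$$\mathfrak A_n(\sigma,\varepsilon)\le\tilde O\big(n^{-3/8}\big).$$
- ***Convergent power series.*** *If $\sigma'(t)=\sum_rc_rt^r$ on $[-3,3]$ with $\sum_r|c_r|3^r<\infty$, then*
$$\mathfrak A_n(\sigma,\varepsilon)\le\tilde O\big(n^{-1/2}\big).$$

Table 1 compares these bounds with the lower bounds of Section 4.

| Activation | Upper bound | Lower bound |
|---|---|---|
| ELU, $t_+^2$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $t_+^3$ | $n^{-3/8}$ | $n^{-3/8}$ |
| $t_+^s$, integer $s\ge4$ | $n^{-3/8}$ | $n^{-2/5}$ |
| Sigmoid, weights and biases bounded by a large $B$ | $n^{-3/8}$ | $n^{-2/5-O(1/B)}$ |
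| Sigmoid, softplus or SiLU at unit norm | $n^{-1/2}$ | $n^{-1/2}$ |
| GELU or erf at any fixed norm | $n^{-1/2}$ | $n^{-1/2}$ |

*Table 1: Rates for fixed $0<\varepsilon\le1/30$, up to logarithms.*

Three comments on the theorem:

a) For the ELU, the adversary changes the order of the complexity only once $\varepsilon$ exceeds about $n^{-1/8}$. Theorem 4 shows that this threshold is correct.

b) At fixed $\varepsilon$, uniform convergence at robust margin $\gamma$ holds with about $\gamma^{-3}$, $\gamma^{-8/3}$ and $\gamma^{-2}$ samples in the three cases.

c) An entire activation satisfies the third condition after any rescaling, although the constant can grow quickly with the norm. The sigmoid has radius of convergence $\pi$, so it satisfies the condition at unit norm but not at large norm.

## 4 The Limits of Smoothness

**Definition 2.** A continuous activation has a *kink of order $s$* if $\mathcal D\sigma$ is the Dirac mass at zero, for some constant-coefficient differential operator $\mathcal D$ of order $s+1$.

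The function $t_+^s$ has a kink of order $s$. The ELU, equal to $t$ for $t\ge0$ and $e^t-1$ for $t<0$, has a kink of order $2$, with $\mathcal D=\partial^2-\partial^3$.

**Theorem 4.** *Let $\sigma$ have a kink of order $s\ge2$, let $p=\min\{s,4\}$, and let $0<\varepsilon\le1/30$. Then*
$$\mathfrak A_n(\sigma,\varepsilon)\ge\tilde\Omega\Big(n^{-1/2}+(\varepsilon^4/n)^{\frac p{2p+2}}\Big).$$

**Theorem 5.** *There is an absolute constant $C_\star$ with the following property. For $B\ge4$, $\sigma_B(t)=1/(1+e^{-Bt})$ and $0<\varepsilon\le1/30$,*
$$\mathfrak A_n(\sigma_B,\varepsilon)\ge\tilde\Omega\big((\varepsilon^4/n)^{2/5}\,n^{-C_\star/B}\big).$$

In the construction, the network stores many long codewords. An input names one codeword and one of its bits. The adversary can raise the output only by writing down a certificate that this bit equals $+1$. The certificate is checked through nested codes, an idea taken from relaxed locally correctable codes (Kumar and Mon, 2024; Cohen and Yankovitz, 2024).

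The construction has dimension polynomial in $n$, and by Lemma 2 the width can be polynomial too. For these activations (with $B$ large in Theorem 5), it therefore rules out every bound of the form $\operatorname{polylog}(d,m,n)/\sqrt n$.

It also gives robust overfitting. When the second term in Theorem 4 dominates, the proof shatters $n$ points at a margin $\gamma$ of that order, up to logarithms. Give these points the label $-1$ and the uniform distribution. For every sample of size $n/2$, some network has robust margin $\gamma$ on the whole sample, zero clean test error, and robust test error at least $1/2$.

## 5 Discussion

Smoothness of the activation does not affect the worst-case rate for standard norm-based generalization, but it changes the exponent of the robust rate. We determined that exponent for activations with one or two Lipschitz derivatives and for entire activations.

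Some questions remain. For kinks of order at least four, we locate the exponent only within $[3/8,2/5]$. The lower bounds use biases, and they concern uniform convergence and the worst robust interpolator, so a particular learning rule might do better. We have not optimized the logarithmic factors or treated deeper networks.

## A Preliminaries

Besides scalar contraction and symmetrization, we use the following results.

**Fact 1** (Maurer, 2016). If $|\psi_i(s)-\psi_i(s')|\le\|\phi_i(s)-\phi_i(s')\|$ for all $i,s,s'$, then
$$\mathbb E\sup_s\sum_i\xi_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,l}\xi_{il}\,\phi_i(s)_l .$$

**Fact 2** (Dudley's bound). Suppose a class is bounded by $C$ and has entropy $E(\gamma)$ on $n$ points. For every $\alpha\in(0,C)$, its normalized Rademacher complexity is at most $4\alpha+\frac{12}{\sqrt n}\int_\alpha^C\sqrt{E(\gamma)}\,d\gamma$.

**Fact 3** (Rudelson and Vershynin, 2006, Theorem 4.4). Consider a class bounded by $1$ on $M$ points. Let $0<\eta<1$ and $0<t<1/2$, and let $v$ be its fat-shattering dimension at scale $c\eta t$. Its entropy at scale $t$ is at most $Cv\log(M/(vt))\log^\eta(2M/v)$.

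**Fact 4** (Liaw et al., 2017). Let $G$ be a standard Gaussian matrix with $k$ rows, $g$ a standard Gaussian vector, and $T$ a bounded set. Then
$$\mathbb E\sup_{y\in T}\big|\|Gy\|-\sqrt k\|y\|\big|\le C\,\mathbb E\sup_{y\in T}|\langle g,y\rangle| .$$

**Fact 5** (Baraniuk et al., 2008, with the usual norm bound for sign matrices). Suppose $r\ge1$ and $Cr\log(eN)\le M\le N$. Then some $A\in\{\pm1\}^{M\times N}$ satisfies $\|A\|\le C\sqrt N$, and $\|Ae\|^2\ge M\|e\|^2/2$ for all $e$ with at most $r$ nonzero entries.

**Fact 6** (see Bhatia, 1997). The logarithm is operator monotone. For $Y\succ0$ and an isometry $W$, we have $\log(W^\top YW)\succeq W^\top(\log Y)W$. For symmetric $Y,Z$, we have $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$.

**Lemma 2** (Sampling, as in Barron, 1993). *Let $\sigma$ be Lipschitz on $[-3,3]$, and let $m\ge1$. Every $f\in\mathcal F_\sigma$ is within $C/\sqrt m$, uniformly on $\|x\|\le2$, of a network in $\mathcal F_\sigma$ with $m$ neurons and outer weights $\pm1/m$.*

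**Proof.** Add cancelling neurons so that $\sum_j|a_j|=1$. Sample $m$ signed neurons independently with probabilities $|a_j|$. Apply symmetrization and contraction, treating neurons as data and $x$ as the parameter. The expected uniform error is at most $C/\sqrt m+(C/m)\,\mathbb E\|\sum_j\xi_jw_j\|\le C/\sqrt m$. ∎

## B Proofs from Section 2

**Proof of Lemma 1.** The matrix $\sum_j|a_j|w_jw_j^\top$ has trace at most $1$, so its $(k+1)$st eigenvalue is at most $1/(k+1)$. Let the orthogonal matrix $O$ send its eigenvectors, in decreasing order of eigenvalue, to the standard basis. Put $v_j=Ow_j$. Then (2) holds, and $F(x,\delta)=f(x+O^\top\delta)$. ∎

**Proof of Proposition 1.** If $N$ points are shattered at scale $t$, then $Nt/2\le A\sqrt N$. So the fat-shattering dimension is at most $4A^2/t^2$.

By the Hölder condition, it suffices to cover $\mathcal H$ at scale $c\gamma$ on $\{x_i\}\times U_0$, where $U_0$ is a $c\gamma^2$-net of $U$. This set has $M$ points, with $\log M=\tilde O(k+1)$. Rescale the class and apply Fact 3 with $\eta=1/\log\log(16M)$. The factor $\log^\eta(2M/v)$ is then at most $e$. ∎

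**Proof of Theorem 1.** Suppose $|g|,|g'|\le G$ and $|h|,|h'|\le H$. Then
$$|gh-g'h'|\le\sqrt2\,\big\|\big(H(g-g'),\,G(h-h')\big)\big\| .$$
By Fact 1, products of two such classes, with Rademacher constants $A_g$ and $A_h$, have Rademacher constant $2HA_g+2GA_h$.

Let $\mathcal N$ be the absolutely convex hull of the functions $\sigma'(\langle w,x\rangle+\langle v,u\rangle+b)$ with $\|w\|,\|v\|,|b|\le1$. It is bounded by $C$, and by contraction it has Rademacher constant $C$.

For part 1, write
$$F(x,u)-F(x,0)=\int_0^1\sum_ja_j\langle v_j,u\rangle\,\sigma'\big(\langle w_j,x\rangle+\tau\langle v_j,u\rangle+b_j\big)\,d\tau .$$
This is a mixture of products of a function $\langle v,u\rangle$ with a member of $\mathcal N$. The first factor is bounded by $\varepsilon$ and has Rademacher constant $\varepsilon$, so the product bound gives $C\varepsilon$.

For part 2, let $g$ be a standard Gaussian vector. Then
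$$\|\Pi_k\nabla_\delta F(x,u)\|=\sqrt{\pi/2}\ \mathbb E_g\Big|\sum_ja_j\langle g,\Pi_kv_j\rangle\,\sigma'\big(\langle w_j,x\rangle+\langle v_j,u\rangle+b_j\big)\Big| .$$
The inner sum equals $Z_g$ times a member of $\mathcal N$, where $Z_g=\sum_j|a_j\langle g,\Pi_kv_j\rangle|$ and $\mathbb EZ_g\le1$. Thus the gradient norm lies in $\sqrt{\pi/2}$ times the closed convex hull of $\{|h|:h\in\mathcal N\}$. Contraction completes the proof. ∎

**Proof of Theorem 2.** Let $\mathcal K=(\mathbb R^D)^{\otimes m}$ and $\Psi=\omega_1\otimes\dots\otimes\omega_m$. We first construct, for each query, an operator on $\mathcal K$ that does not depend on $\omega$ and whose spectral distribution in $\Psi$ concentrates at $\lambda_{\max}(H(\omega))$.

*Step 1: a linear representation.* Fix a query of size $D'\le D$, and write $H=H(\omega)$ and $\Lambda=\lambda_{\max}(H)$. For an operator $Y$ on $\mathbb R^{D'}\otimes\mathcal K$, put $[Y]=(I\otimes\Psi)^\top Y(I\otimes\Psi)$.

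Let $\mathsf S$ swap the factors of $\mathbb R^D\otimes\mathbb R^D$, so that $(I\otimes\omega_j)^\top\mathsf S(I\otimes\omega_j)=\omega_j\omega_j^\top$. Define
$$S_j=\operatorname{sym}\sum_l(A_{jl}\otimes I)\,\mathsf S\,(B_{jl}^\top\otimes I),$$
acting on $\mathbb R^{D'}$ and the $j$th factor of $\mathcal K$. Then $\|S_j\|\le1$. The operator $\mathbf H=H_0\otimes I+\operatorname{avg}_jS_j$ does not depend on $\omega$, and $[\mathbf H]=H$.

*Step 2: an exponential moment.* Write $\mathbf H=H\otimes I+\sum_jZ_j$, where $Z_j=(S_j-[S_j]\otimes I)/m$ has norm at most $2/m$. For $\theta>0$, the Dyson expansion gives
$$e^{\theta\mathbf H}=\sum_{l\ge0}\ \sum_{j_1,\dots,j_l}\int e^{s_0H}Z_{j_1}e^{s_1H}\cdots Z_{j_l}e^{s_lH}\,ds .$$
The integral is over $s_i\ge0$ with $\sum_is_i=\theta$, a set of volume $\theta^l/l!$.

Suppose an index $j$ occurs exactly once in a word. Then only that $Z_j$ acts on the $j$th factor, and contracting it with $\omega_j$ gives zero. So $[\cdot]$ annihilates the word. Every other integrand has norm at most $e^{\theta\Lambda}(2/m)^l$.

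Words in which no index occurs exactly once have exponential generating function $(e^x-x)^m\le e^{mx^2}$. Taking $x=2\theta/m$ and $\theta=\sqrt m$ yields
$$\|[e^{\theta\mathbf H}]\|\le e^{\theta\Lambda+4}.\tag{3}$$

*Step 3: concentration.* Let $O=\theta^{-1}\log\operatorname{tr}_0e^{\theta\mathbf H}$, where $\operatorname{tr}_0$ is the partial trace over $\mathbb R^{D'}$. Let $Y$ be a random variable with $\mathbb E\phi(Y)=\Psi^\top\phi(O)\Psi$ for all functions $\phi$.

By (3), $\mathbb Ee^{\theta(Y-\Lambda)}\le e^4D$. Jensen's inequality then gives $\mathbb E(Y-\Lambda)_+\le\theta^{-1}\log(1+e^4D)$.

Let $\psi$ be a top unit eigenvector of $H$, and let $W=\psi\otimes I$. Since $\operatorname{tr}_0e^{\theta\mathbf H}\succeq W^\top e^{\theta\mathbf H}W$, Fact 6 gives $O\succeq W^\top\mathbf HW$. Therefore $\mathbb EY\ge\Lambda$, and so $\mathbb E|Y-\Lambda|\le2\,\mathbb E(Y-\Lambda)_+$. With $\gamma=20\log(1+e^4D)/\sqrt m$, Markov's inequality gives
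$$\Pr(|Y-\Lambda|>\gamma)\le1/10.\tag{4}$$

*Step 4: compression.* Let $\mathcal E$ consist of the spectral projectors $\mathbf 1\{O_i\ge\tau\}$, for $i\le M$ and $\tau\in\gamma\mathbb Z\cap[-2,2]$.

Given $\Psi$, build a list $E_1,E_2,\dots\in\pm\mathcal E$ as follows. Let $\rho_t$ be $\exp(\frac18\sum_{s<t}E_s)$, normalized to have trace one. If some $E\in\pm\mathcal E$ has $\Psi^\top E\Psi-\operatorname{tr}(E\rho_t)>1/4$, take it as $E_t$. Otherwise stop.

After $t$ steps, Fact 6 and $e^{E/8}\preceq I+E/8+I/64$ give
$$\frac18\sum_{s\le t}\Psi^\top E_s\Psi\le\log\operatorname{tr}\exp\Big(\frac18\sum_{s\le t}E_s\Big)\le m\log D+\frac18\sum_{s\le t}\operatorname{tr}(E_s\rho_s)+\frac t{64}.$$
Hence $t\le64m\log D$, and there are at most $(2|\mathcal E|+1)^{64m\log D}$ final lists.

If two tuples $\omega,\omega'$ produce the same list, their values $\Psi^\top E\Psi$ differ by at most $1/2$ for all $E\in\mathcal E$. Suppose their top eigenvalues differed by more than $3\gamma$ on some query. By (4), a threshold between the two would give a difference of at least $0.8$, a contradiction. One tuple per list therefore gives a cover at scale $3\gamma$. ∎

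## C Proofs from Section 3

Fix $x_1,\dots,x_n$. By contraction, $\mathcal F_\sigma$ has Rademacher constant $C$. So we may bound the complexity of either $f^\varepsilon$ or $f^\varepsilon-f$. We use the aligned form throughout, and append zero coordinates if $d$ is too small.

### C.1 Lipschitz first derivative

For $u$ supported on the first $k$ coordinates with $\|u\|\le\varepsilon$, put
$$h_F(x,u)=F(x,u)-F(x,0)+\sqrt{\varepsilon^2-\|u\|^2}\ \|\Pi_k\nabla_\delta F(x,u)\| .$$
Linearizing in the remaining coordinates and using (2) gives
$$\Big|f^\varepsilon(x)-f(x)-\max_uh_F(x,u)\Big|\le\frac{C\varepsilon^2}{k+1}.$$

By Theorem 1 and contraction, the class $\{h_F\}$ has Rademacher constant $C\varepsilon$. Its members are bounded and $1/2$-Hölder in $u$. For $\gamma\ge1/n$, take $k=\lceil C\varepsilon^2/\gamma\rceil$. Proposition 1 shows that $\{f^\varepsilon-f\}$ has entropy $\tilde O(\varepsilon^2/\gamma^2+\varepsilon^4/\gamma^3)$. Apply Fact 2 with $\alpha=\max\{1/n,(\varepsilon^4/n)^{1/3}\}$. ∎

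### C.2 Lipschitz second derivative

We show that for each integer $2\le k\le n$, the class $\{f^\varepsilon\}$ has entropy $\tilde O(k^4)$ at scale $\tilde O(k^{-3/2})$. This gives entropy $\tilde O(\gamma^{-8/3})$ for $\gamma\ge n^{-3/8}$. Fact 2 with $\alpha=n^{-3/8}$ then finishes the proof.

Put $\lambda=k^{-1/2}$, $m=k^3$ and $L=\lceil C\log n\rceil$ with $C$ large. By Lemmas 2 and 1, at a cost of $C\lambda^3$ we may assume
$$F(x,\delta)=\operatorname{avg}_ja_j\sigma(t_j),\qquad t_j=\langle\omega_j,(x,\delta,1)\rangle,\qquad\omega_j=(w_j,v_j,b_j),\qquad a_j\in\{\pm1\}.$$
The $v_j$ are supported on the first $m$ coordinates, and we may project the $w_j$ onto the span of the data. So $\omega_j\in\mathbb R^{n+m+1}$ and $\|\omega_j\|\le\sqrt3$.

**Step 1: expansion points.** We construct a set $\mathcal P\subset[-3,3]^m$ with three properties:

- Every vector $(\langle\omega_j,z\rangle)_j$ with $\|z\|\le\sqrt3$ is within $\lambda$ of $\mathcal P$ in $\ell_\infty$.
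- $\log|\mathcal P|=\tilde O(k)$.
- As the network varies, $\mathcal P$ takes at most $\exp(\tilde O(mk))$ values.

The argument is the convex-hull embedding of Narayanan and Nelson (2019). By Fact 4, some linear map $G$ into $O(kL)$ dimensions preserves all norms on the absolutely convex hull of the $\omega_j$ to within $\lambda/4$.

The convex sets $\{(\langle\omega_j,z\rangle)_j:\|z\|\le\sqrt3\}$ and $\{(\langle G\omega_j,z'\rangle)_j:\|z'\|\le\sqrt3\}$ then have support functions that differ by at most $\lambda/2$ on the $\ell_1$ unit ball. So their Hausdorff distance in $\ell_\infty$ is at most $\lambda/2$.

Round each $G\omega_j$, and also $z'$, to a fixed $\lambda/8$-net of the ball of radius $2$. This adds error at most $\lambda/2$. Clipping the resulting vectors to $[-3,3]^m$ gives $\mathcal P$.

**Step 2: quadratic models.** Let $u$ range over the points of $k^{-2}\mathbb Z^k$ with $\|u\|\le\varepsilon$. The *slice* $S_u$ is the set of $\delta$ with $\|\delta\|\le\varepsilon$ whose first $k$ coordinates equal $u$. By (2), the vectors $t$ at two points of one slice differ by at most $2\lambda$ in root mean square.

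For $p\in\mathcal P$, let $q_j$ be the second-order Taylor polynomial of $\sigma$ at $p_j$. Fix $C_0\ge1$ with $|\sigma(t)-q_j(t)|\le C_0|t-p_j|^3$ on $[-3,3]$, and put $R=6C_0L$. For $r\in[0,R]^m$, define
$$V(x,u,p,r)=\max_{\delta\in S_u}\ \operatorname{avg}_j\Big[a_jq_j(t_j)-r_j\big((t_j-p_j)^2-\lambda^2\big)\Big].\tag{5}$$

Let $\mathcal R(p)$ consist of the constant vector $R$ and all vectors
$$r_j=\min\Big\{R,\frac{\hat y_j}{2\lambda}\Big\},\qquad\hat y_j=64\sum_{l=1}^L\big[(p^l_j-\tau_lp_j)^2+16\lambda^2\big],$$
with $p^l\in\mathcal P$ and $\tau_l\in\lambda\mathbb Z\cap[-1,1]$. Then $\log|\mathcal R(p)|=\tilde O(k)$. We claim that
$$\Big|f^\varepsilon(x)-\max_u\,\max_{p\in\mathcal P}\,\min_{r\in\mathcal R(p)}V(x,u,p,r)\Big|\le CL^2\lambda^3.\tag{6}$$

For one direction, take an optimal $\delta$ and round its first $k$ coordinates toward zero onto the grid. This keeps it feasible and moves it by at most $\lambda^3$. Choose $p$ with $\|t-p\|_\infty\le\lambda$ at the rounded point. Then $V\ge f^\varepsilon(x)-C\lambda^3$ for every $r\ge0$.

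For the other direction, fix $x,u,p$. We need $r\in\mathcal R(p)$ with $V\le f^\varepsilon(x)+CL^2\lambda^3$.

Suppose first that $\operatorname{avg}_j(t_j-p_j)^2\ge2\lambda^2$ throughout $S_u$. The Taylor error is at most $\frac R2(t_j-p_j)^2$, so $r\equiv R$ gives $V\le f^\varepsilon(x)$. In the remaining case, the diameter bound for slices gives
$$\operatorname{avg}_j(t_j-p_j)^2\le16\lambda^2\quad\text{throughout }S_u.\tag{7}$$
Steps 3 and 4 treat this case.

**Step 3: rounding.** Parametrize $S_u$ by unit vectors $\zeta'\in\mathbb R^{m-k+1}$. The tail of $\delta$ is $\sqrt{\varepsilon^2-\|u\|^2}$ times $\zeta'$ with its last coordinate dropped. For $\zeta=(1,\zeta')$, write
$$t_j-p_j=\langle e_j,\zeta\rangle,\qquad\operatorname{avg}_ja_jq_j(t_j)=\zeta^\top Q\zeta .$$
Let $J=\operatorname{diag}(1,-I)$ and $\mathcal X=\{X\succeq0:\operatorname{tr}X=2,\ \langle J,X\rangle=0\}$. Put $y_j(X)=e_j^\top Xe_j$.

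We use the rounding of Nemirovski et al. (1999). Given $X\in\mathcal X$, let the orthogonal matrix $U$ diagonalize $X^{1/2}JX^{1/2}$. Set $\zeta=(\zeta_0,\zeta')=X^{1/2}U\xi$ for a uniform sign vector $\xi$. Then $\mathbb E\zeta\zeta^\top=X$ and $\mathbb E\zeta_0^2=1$. Also $\zeta^\top J\zeta=0$ always, that is, $\|\zeta'\|=|\zeta_0|$.

So $\zeta'/\zeta_0$ specifies a point of $S_u$; if $\zeta=0$, choose any point. In particular, for every symmetric $Y$,
$$\max_{\|\zeta'\|=1}(1,\zeta')^\top Y(1,\zeta')=\max_{X\in\mathcal X}\langle Y,X\rangle=2\min_{|\nu|\le2\|Y\|}\lambda_{\max}(Y+\nu J).\tag{8}$$
The second equality uses the minimax theorem and $\lambda_{\max}(Y+\nu J)\ge|\nu|-\|Y\|$. Identity (8) does not rely on (7). It implies $y_j(X)\le36$.

Evaluate the Taylor bound at the random point, multiply by $\zeta_0^2$, and take expectations:
$$\langle Q,X\rangle\le f^\varepsilon(x)+C_0\,\mathbb E\operatorname{avg}_j|t_j-p_j|\,\langle e_j,\zeta\rangle^2 .$$
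By Hoeffding's inequality, $\mathbb E(\langle e_j,\zeta\rangle^2-Ly_j)_+\le4y_je^{-L/2}\le\lambda^3$.

Define $h(y)=\max_{0\le r\le R}(ry-\lambda r^2)$ for $y\ge0$. Since $C_0L|t_j-p_j|\le R$,
$$C_0L|t_j-p_j|\,y_j\le h(y_j)+\lambda C_0^2L^2(t_j-p_j)^2 .$$
Together with (7), these bounds give
$$\langle Q,X\rangle-\operatorname{avg}_jh(y_j(X))\le f^\varepsilon(x)+CL^2\lambda^3\qquad\text{for all }X\in\mathcal X.\tag{9}$$

**Step 4: choosing the multipliers.** The function $h$ is convex and continuously differentiable, with $h'(y)=\min\{R,y/(2\lambda)\}$. Let $X^*$ maximize the left side of (9). Put $y^*_j=y_j(X^*)$ and $r_j^*=h'(y_j^*)$.

By first-order optimality, $X^*$ also maximizes $\langle Q,X\rangle-\operatorname{avg}_jr_j^*y_j(X)$ over $\mathcal X$. Since $h(y_j^*)=r_j^*y_j^*-\lambda(r_j^*)^2$, every $r\ge r^*$ satisfies
$$V(x,u,p,r)\le f^\varepsilon(x)+CL^2\lambda^3+\operatorname{avg}_j\big[\lambda^2r_j-\lambda(r_j^*)^2\big].$$
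If also $r_j\le16r_j^*+CL\lambda$ for all $j$, the last average is at most $(64+CL)\lambda^3$. It remains to find such an $r$ in $\mathcal R(p)$.

Draw $\zeta^1,\dots,\zeta^L$ independently from $N(0,X^*)$, and put $S=4\sqrt L$. By Markov's inequality and chi-squared concentration, with positive probability $\|\zeta^l\|\le S$ for all $l$ and
$$\frac12y_j^*\le\frac1L\sum_l\langle e_j,\zeta^l\rangle^2\le2y_j^*\qquad\text{for all }j.$$

By the definition of $e_j$, we have $\langle e_j,\zeta^l\rangle/S=\langle\omega_j,z^l\rangle-(\zeta_0^l/S)p_j$ for some $z^l$ with $\|z^l\|\le\sqrt3$. By Step 1, there are $p^l\in\mathcal P$ and a grid point $\tau_l$ such that this is within $4\lambda$ of $p_j^l-\tau_lp_j$ for every $j$.

Applying $(a+b)^2\le2a^2+2b^2$ in both directions gives $y_j^*\le\hat y_j\le16y_j^*+CL\lambda^2$. The corresponding $r\in\mathcal R(p)$ satisfies $r_j^*\le r_j\le16r_j^*+CL\lambda$. This proves (6).

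**Step 5: counting.** Fix the signs $a$ and the set $\mathcal P$. There are $\exp(\tilde O(mk))$ choices. Define the unit vectors
$$\bar\omega_j=\tfrac12\Big(1,\ \omega_j,\ \sqrt{3-\|\omega_j\|^2}\Big).$$
Both $e_j$ and the first basis vector $e_0$ are images of $\bar\omega_j$ under matrices of norm $O(1)$ determined by $(x,u,p)$.

The matrix $Y$ of the quadratic in (5) is an average over $j$ of combinations of $e_je_j^\top$, $\operatorname{sym}(e_je_0^\top)$ and $e_0e_0^\top$. The coefficients are $O(L)$ and are determined by $(a,p,r)$. So for $|\nu|\le CL$, the matrix $Y+\nu J$ is $O(L)$ times a query.

Restricting $\nu$ to a grid of spacing $\lambda^3$ in $[-CL,CL]$ changes (8) by at most $2\lambda^3$. The tuples $(x_i,u,p,r,\nu)$ then give $M$ queries, with $\log M=\tilde O(k)$. By Theorem 2, their top eigenvalues have entropy $\tilde O(mk)$ at scale $\tilde O(m^{-1/2})=\tilde O(\lambda^3)$.

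Maxima and minima are $1$-Lipschitz in the supremum norm, so (6) and (8) transfer this cover to $\{f^\varepsilon\}$. The total entropy is $\tilde O(mk)=\tilde O(k^4)$. ∎

### C.3 Convergent power series

Let $A=\sum_r|c_r|3^r$. As in Shalev-Shwartz et al. (2011), write $\sigma'(\langle\omega,z\rangle)=\langle\Phi(\omega),\Phi'(z)\rangle$, where
$$\Phi(\omega)=\big(\operatorname{sgn}(c_r)\sqrt{|c_r|}\,\omega^{\otimes r}\big)_r,\qquad\Phi'(z)=\big(\sqrt{|c_r|}\,z^{\otimes r}\big)_r .$$
Both maps have norm at most $\sqrt A$ on the ball of radius $\sqrt3$.

Let $\omega_j=(w_j,v_j,b_j)$. Let $\delta^l$ keep the first $2^l-1$ coordinates of $\delta$, and put $\Delta=\delta^{l+1}-\delta^l$. Integrating the input gradient gives
$$F(x,\delta^{l+1})-F(x,\delta^l)=\Big\langle M_l,\ \Delta\otimes\int_0^1\Phi'(x,\delta^l+\tau\Delta,1)\,d\tau\Big\rangle,\qquad M_l=\sum_ja_j(\Pi_{2^l-1}v_j)\otimes\Phi(\omega_j).$$

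By (2), the matrix with columns $\sqrt{|a_j|}\,\Pi_{2^l-1}v_j$ has operator norm at most $2^{-l/2}$. So the Hilbert–Schmidt norm of $M_l$ is at most $2^{-l/2}\sqrt A$. The class of $l$th increments therefore has Rademacher constant $A2^{-l/2}$.

These increments depend on fewer than $2^{l+1}$ coordinates of $\delta$. Proposition 1 gives them entropy $\tilde O(\gamma^{-2})$, uniformly in $l$.

Let $1/n\le\gamma\le1/2$ and $l_*=\lceil2\log_2(1/\gamma)\rceil$. By (2), $|F(x,\delta)-F(x,\delta^{l_*})|\le C\gamma$. Cover each of the $l_*$ increments at scale $\gamma/l_*$, add them, and maximize over $\delta$. This shows that $\{f^\varepsilon-f\}$ has entropy $\tilde O(\gamma^{-2})$. Fact 2 completes the proof. ∎

## D Proofs from Section 4

We prove Theorems 4 and 5 together, taking $p=4$ for the sigmoid. The class contains a nonzero constant and its negative, so $\mathfrak A_n\ge c/\sqrt n$. We may therefore assume
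$$\Gamma:=(n/\varepsilon^4)^{p/(2p+2)}\le\sqrt n .$$
Then $\varepsilon^2\Gamma^2\ge\varepsilon^2\Gamma^{2/p}=n/(\varepsilon^2\Gamma^2)\ge1$. Let $T$ and $N=2^K$ be the smallest powers of two with $T\ge\varepsilon^2\Gamma^2$ and $N\ge10\varepsilon^2\Gamma^{2/p}$. Thus
$$10n\le TN\le40n,\qquad\frac{\sqrt T}\varepsilon+\Big(\frac N{\varepsilon^2}\Big)^{p/2}\le C\,\Gamma.\tag{10}$$
All constants in D.1–D.3 are absolute.

### D.1 A nested code

Index the coordinates of $y\in\mathbb R^{2^k}$ by $b\in\{0,1\}^k$, and let $y[c]$ be the half on which $b_k=c$. In this appendix, $|y|$ denotes the root mean square of the entries of $y$.

Put $\eta=c/K^3$ for a small constant $c$. Call level $k\le K$ *active* if $\eta2^k\ge1$. At each active level, Fact 5 provides a sign matrix $A_k$ with $\lfloor2^k/(4K^2)\rfloor$ rows and $2^k$ columns, for sparsity $\eta2^k$.

Let $\mathcal C_0=\{\pm1\}$. Let $\mathcal C_k$ consist of the vectors whose two halves lie in $\mathcal C_{k-1}$. At an active level, keep only those with $A_ky=s_k$, where $s_k$ is the most frequent value of $A_ky$.

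Each entry of $A_ky$ takes at most $2^k+1\le2^{2K}$ values. So each level lowers $2^{-k}\log_2\#\mathcal C_k$ by at most $1/(2K)$, and $\#\mathcal C_K\ge2^{N/2}$. The binary entropy of $1/10$ is below $1/2$. By the Sauer–Shelah lemma, $\mathcal C_K$ shatters a set $I$ of at least $N/10$ coordinates.

### D.2 Certifying one bit

If $p=4$, let $\psi(t)=(t^2-1)^2$. If $p<4$, let
$$\psi(t)=\chi(t)(t^2-1)^2+(1-\chi(t))\,t^2,$$
where $0\le\chi\le1$ is a smooth cutoff that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. In that case $\psi(t)=t^2+\phi(t)$ for a smooth, compactly supported $\phi$. In both cases $\psi(\pm1)=0$ and $\psi(t)\ge(|t|-1)^2$.

For $y\in\mathcal C_K$, $b\in\{0,1\}^K$ and $z=(z^0,\dots,z^K)$ with $z^k\in\mathbb R^{2^k}$, define
$$Q_{y,b}(z)=|z^K-y|^2+(z^0-1)^2+\sum_{k=1}^K\big|z^{k-1}-z^k[b_k]\big|^2+\sum_{k\text{ active}}2^{-k}|A_kz^k-s_k|^2+\sum_{k=0}^K\operatorname{avg}_i\psi(z^k_i).$$

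**Lemma 3.** *Let $\kappa=c\sqrt\eta/K$ for a small constant $c$. If $y_b=1$, then $Q_{y,b}$ vanishes at some $z$ with entries $\pm1$. If $y_b=-1$, then $Q_{y,b}\ge\kappa^2$ everywhere.*

**Proof.** Put $y^K=y$ and $y^{k-1}=y^k[b_k]$, so that $y^k\in\mathcal C_k$ and $y^0=y_b$. If $y_b=1$, take $z^k=y^k$.

Now suppose $Q_{y,b}(z)<\kappa^2$. We show by downward induction that $|z^k-y^k|\le\sqrt\eta$. This holds for $k=K$.

Assume it holds at level $k$. Let $\hat z$ be a sign vector nearest to $z^k$, so $|\hat z-z^k|<\kappa$. Each coordinate with $\hat z_i\ne y_i^k$ has $|z^k_i-y^k_i|\ge1$. Hence $e=\hat z-y^k$ has at most $\eta2^k$ nonzero entries.

At an inactive level this forces $e=0$. At an active level, Fact 5 gives
$$|e|\le\sqrt2\,2^{-k/2}\big(|A_kz^k-s_k|+|A_k(\hat z-z^k)|\big)\le CK\kappa .$$
In both cases $|z^k-y^k|\le CK\kappa$. Therefore $|z^{k-1}-y^{k-1}|\le\kappa+\sqrt2\,CK\kappa\le\sqrt\eta$.

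At $k=0$ we have $|z^0-y_b|\le1$ and $|z^0-1|<1$, so $y_b=1$. ∎

### D.3 The data and the target function

An *address* is a pair $(a,b)\in\{0,1\}^{\log_2T}\times\{0,1\}^K$. Let $q=2\log_2(TN)=O(\log n)$. By the Gilbert–Varshamov bound, there is a systematic binary linear code of length $q$, rate $1/2$ and distance at least $q/10$. Let $u_{a,b}\in\{0,1\}^q$ encode the address. Let $\mathcal H\subset\{0,1\}^q$ be a basis of parity checks.

Write a point of the input space as
$$\Big(\frac u{4\sqrt q},\ \alpha_0z^0,\dots,\alpha_Kz^K\Big),\qquad\alpha_k=\frac\varepsilon{\sqrt{(K+1)2^k}} .$$
The data point $x_{a,b}$ has $u=u_{a,b}$ and $z=0$. Any $z$ with entries $\pm1$ is reached by a perturbation of norm exactly $\varepsilon$. All perturbed inputs have norm at most $1/2$.

By (10), there are at least $n$ points $x_{a,b}$ with $b\in I$. Prescribe any signs on them. For each $a$, choose $y(a)\in\mathcal C_K$ whose coordinates in $I$ are the prescribed signs.

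Call a product of at most four linear forms in the input, each of norm at most $1$, a *monomial*. The *mass* of a polynomial is the least $\ell_1$ norm of the coefficients in an expansion into monomials. Expand in Walsh characters of the address:
$$Q_{y(a),b}(z)=\sum_t(-1)^{\langle t,(a,b)\rangle}Q_t(z)+\Phi(z).$$
Here $\Phi=\sum_k\operatorname{avg}_i\phi(z_i^k)$ if $p<4$, and $\Phi=0$ if $p=4$. Each $Q_t$ is a polynomial.

Let $\beta=1/\alpha_K$. The total mass $\mu$ of the $Q_t$ has three parts.

- There are $O(K)$ quadratic terms, each of mass $O(\beta^2)$. Each depends on at most one address bit.
- For $p=4$, the terms with $\psi$ have total mass $O(K\beta^4)$.
- The cross term $-2\langle y(a),z^K\rangle/N$ contributes $2\beta\sum_t\|\hat y_t\|/N$, where $\hat y_t$ are the Walsh coefficients of $a\mapsto y(a)$. Parseval's identity gives $\sum_t\|\hat y_t\|^2=N$, so this is at most $2\beta\sqrt{T/N}$.

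By (10), $\mu=\tilde O(\Gamma)$.

The following penalty makes it unprofitable to perturb the address:
$$P(u)=\sum_{i=1}^q\sin^2(\pi u_i)+\sum_{h\in\mathcal H}\sin^2\big(\pi\langle h,u\rangle/2\big).$$

**Lemma 4.** *Within distance $\varepsilon$ of $x_{a,b}$, every $t\in\{0,1\}^q$ satisfies*
$$\big|\cos\pi\langle t,u\rangle-\cos\pi\langle t,u_{a,b}\rangle\big|\le4qP(u).$$

**Proof.** Write $u=\hat u+\theta$, where $\hat u$ is a nearest integer vector. Then $P(u)\ge4\|\theta\|^2$. If $\hat u\equiv u_{a,b}\pmod2$, the left side is at most $\pi^2q\|\theta\|^2/2\le4qP(u)$.

Otherwise, note that $\hat u$ differs from $u_{a,b}$ in at most $4\|u-u_{a,b}\|^2\le64q\varepsilon^2<q/10$ coordinates. So $\hat u\bmod2$ is not a codeword, and $\langle h,\hat u\rangle$ is odd for some $h\in\mathcal H$. Then
$$P(u)\ge\cos^2(\pi\langle h,\theta\rangle/2)\ge1-qP(u),$$
which gives $4qP(u)\ge2$. ∎

Place each Walsh index $t$ on the systematic coordinates, and define the target
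$$G=\frac{\kappa^2}2-\sum_t\cos(\pi\langle t,u\rangle)\,Q_t(z)-\Phi(z)-4q\mu P(u).$$
Monomials are bounded by $1$ on perturbed inputs. So Lemma 4 gives $G\le\kappa^2/2-Q_{y(a),b}(z)$ on the attack ball around $x_{a,b}$, with equality when $u=u_{a,b}$. By Lemma 3,
$$G^\varepsilon(x_{a,b})=\frac{\kappa^2}2\ \text{ if }y(a)_b=1,\qquad G^\varepsilon(x_{a,b})\le-\frac{\kappa^2}2\ \text{ otherwise.}\tag{11}$$
At unperturbed points, $G(x_{a,b})\le\kappa^2/2-1$.

### D.4 Realizing the target by a network

The *cost* of a network is the $\ell_1$ norm of its outer weights. Inner weights and biases remain bounded by $1$.

Suppose a network of cost $W$ approximates $G$ within $\kappa^2/4$ on the ball of radius $1/2$, where $W$ does not depend on the prescribed signs. Divide it by $W$. By (11), the functions $f^\varepsilon$ with $f\in\mathcal F_\sigma$ shatter $n$ points at margin $\kappa^2/(4W)$, using networks that are negative at all unperturbed points. In particular $\mathfrak A_n\ge\kappa^2/(4W)$. It remains to bound $W$.

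**Reduction to cosines.** For $|t|\le1/2$,
$$t=\arcsin(\sin t)=\sum_rc_r\sin^rt,\qquad c_r\ge0,\qquad\sum_rc_r=\pi/2 .$$
Truncate at $r=O(\log n)$ and substitute this for every linear form in every monomial. Expanding the products shows that $G+\Phi$ is within $\tilde O(\Gamma)n^{-2}$ of a combination of ridge cosines. The frequencies are at most $\Omega=O(\log n)$, with an absolute constant, and the coefficients have $\ell_1$ norm $\tilde O(\Gamma)$.

Since $\Gamma\le\sqrt n$, it suffices to represent $\Phi$, and to approximate each $\cos(\omega t+c)$ with $0\le\omega\le\Omega$ within $n^{-2}$ on $[-1/2,1/2]$.

**Proof of Theorem 4.** Every smooth $g$ supported in $(-1,1)$ satisfies
$$g(t)=\int\sigma(t-b)\,(\mathcal Dg)(b)\,db .$$
Discretizing the integral approximates $g$ arbitrarily well at cost $\|\mathcal Dg\|_{L^1}$.

After multiplication by a fixed cutoff, each cosine costs $C(1+\Omega)^{s+1}=\tilde O(1)$. If $p<4$, then $s=p$, and $\phi(t/\alpha_k)$ costs $C\alpha_k^{-p}$. So $\Phi$ costs $O(K\beta^p)$, which is $\tilde O(\Gamma)$ by (10). Hence $W=\tilde O(\Gamma)$. ∎

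**Proof of Theorem 5.** Here $\Phi=0$, and all constants below are absolute. The characteristic function of the logistic distribution gives
$$\cos(\omega t+c)=\frac{\sinh(\pi\omega/B)}{\pi\omega/B}\int\sigma_B'(t-b)\cos(\omega b+c)\,db .$$
The prefactor is at most $e^{\pi\Omega/B}=n^{O(1/B)}$. Truncate to $|b|\le O(\log n)$, integrate by parts, and discretize. This approximates the cosine within $n^{-2}/2$ by shifts $\sigma_B(t-b)$ of total weight $\tilde O(n^{O(1/B)})$.

It remains to remove the shifts with $|b|>1$. For $b>1$, put $v=e^{-Bb}\in(0,e^{-B})$ and $y=e^{Bt}\le e^{B/2}$, so that
$$\sigma_B(t-b)=1-\frac1{1+vy}.$$
Interpolate in $v$ by a polynomial at the nodes $v_i=e^{-B}(1+i/r)$, $0\le i\le r$. These nodes correspond to shifts in $[0,1]$. The interpolation error is at most
$$y^{r+1}\prod_i|v-v_i|\le(2e^{-B/2})^{r+1}\le e^{-Br/4}.$$
The Lagrange weights sum to $1$, and their absolute values sum to at most
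$$\sum_{i=0}^r\frac{(2r)^r}{i!\,(r-i)!}\le(4e)^r .$$

Take $r=\lceil C\log n/B\rceil$ with $C$ large. The total added error is then below $n^{-2}/2$, and the cost grows by a factor $O(n^{O(1/B)})$. Shifts $b<-1$ are handled in the same way, using $\sigma_B(-t)=1-\sigma_B(t)$. Hence $W=\tilde O(\Gamma\,n^{O(1/B)})$. ∎
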